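\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ppoly}{{\rm (P_{poly})}}

\begin{document}

\title{Approximation of the weighted maximin dispersion problem over polytopes with polyhedral norms: a factor of order $\log\log m$ is optimal under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $m$ weighted sites in $\R^n$, the maximin dispersion problem asks for a feasible point whose smallest weighted distance to the sites is as large as possible. We determine its approximability when the feasible set is a polytope and the norm is polyhedral, both described by linear inequalities, and $n$ is part of the input. A factor $O(\log\log m)$ is attainable in polynomial time. Under the exponential time hypothesis (ETH), no polynomial-time algorithm attains a factor $o(\log\log m)$, even for the maximum norm and equal weights. Under the same hypothesis, the time needed for a large constant factor $R$ on inputs of length $N$ is $\exp\big((\log N)^{1+\Theta(1/R)}\big)$. Every constant factor above $3$ is attainable in quasi-polynomial time, and every constant factor below $3$ is NP-hard. The $O(\log\log m)$ algorithm extends to any norm and any compact convex set, given subgradients of the norm and a subroutine for the single-site problem with added linear constraints.

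\medskip
\noindent{\bf Keywords} Maximin dispersion $\cdot$ Polyhedral norm $\cdot$ Approximation algorithm $\cdot$ Hardness of approximation $\cdot$ Exponential time hypothesis

\noindent{\bf Mathematics Subject Classification} 90C26 $\cdot$ 90C47 $\cdot$ 68W25 $\cdot$ 68Q17
\end{abstract}

\section{Introduction}

Placing a point far from a collection of sites can be hard for two reasons. The first is already present with one site: maximizing an $\ell_p$-norm over a polytope is NP-hard for every integer $p\ge1$, although it reduces to linear programming for $p=\infty$ \cite{MS}. The second is that the point has to avoid many sites at once.

This paper measures the second difficulty. Under the exponential time hypothesis, its worst-case cost for polynomial-time approximation turns out to be a factor of order $\log\log m$, where $m$ is the number of sites.

Let $\|\cdot\|$ be a norm on $\R^n$, and let $\chi\subset\R^n$ be a compact convex set with more than one point. For sites $x^1,\ldots,x^m\in\R^n$ and weights $\omega_1,\ldots,\omega_m>0$, the weighted maximin dispersion problem is
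\[
{\rm (P)}\qquad \max_{x\in\chi}\Big\{f(x):=\min_{i=1,\ldots,m}\omega_i\|x-x^i\|\Big\}.
\]
With unit weights, the optimal value $v({\rm P})$ is the radius of the largest empty ball centered in $\chi$, that is, the covering radius of the sites. An algorithm \emph{attains the factor} $R\ge1$ if it returns $\widetilde x\in\chi$ with $f(\widetilde x)\ge v({\rm P})/R$. We write $\Ppoly$ for the case where the data are rational, $\chi$ is a polytope given by linear inequalities, and
\begin{equation}\label{polynorm}
\|x\|=\max_{j=1,\ldots,d}|a_j^Tx|
\end{equation}
with $a_1,\ldots,a_d$ in the input. For one site, $\Ppoly$ amounts to $2d$ linear programs, so only the second difficulty remains.

Earlier approximation results for (P) in high dimension concern the Euclidean distance and special feasible sets. They are stated for the squared objective, where our factor $R$ corresponds to the bound $1/R^2$. Haines et al.\ \cite{HA13} rounded a semidefinite relaxation and obtained the bound $\big(1-O(\sqrt{\ln(m)/n})\big)/2$ over the box. Wang and Xia \cite{WX16} obtained it over the Euclidean ball. Wu, Xia and Wang \cite{WXW} showed that random sign vectors, with no relaxation at all, give it over every $\ell_p$-ball with $p\ge2$. In these cases, many sites cost only a constant factor as long as $\ln m=o(n)$. Exact optimization is NP-hard over the box \cite{HA13} and the Euclidean ball \cite{WX16}, and Li, Xia and Xu \cite{LXX} recently proved strong NP-hardness over the $\ell_1$-ball and over simplices. For the Euclidean distance and equal weights, the Voronoi cells reduce (P) to $m$ single-site problems; see \cite{DW,LXX} for exact algorithms in fixed dimension. For other norms these cells need not be convex. To our knowledge, it was not known whether $\Ppoly$ admits a constant factor in polynomial time.

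We show that it does not, unless the exponential time hypothesis (ETH) \cite{IP} fails, and we determine how the factor trades against the running time. The results for $\Ppoly$ are collected below. Here $N$ is the input length, and all lower bounds hold already for the maximum norm and unit weights.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Factor & Algorithm & Lower bound\\
\hline
fixed $R<3$ & & NP-hard\\
fixed $R>3$ & time $N^{O(\log m)}$ & not in polynomial time (ETH)\\
fixed integer $R\ge6$ & time $N^{O((\log N)^{9/R})}$ & time $N^{(\log N)^{\Omega(1/R)}}$ (ETH)\\
$O(\log\log m)$ & polynomial time & \\
$o(\log\log m)$ & & not in polynomial time (ETH)\\
\hline
\end{tabular}
\end{center}

The polynomial-time algorithm is a reduction from $m$ sites to one site that is valid for every norm and every compact convex set (Theorem \ref{thm:upper}). We also examine the sampling principle of \cite{WXW} for general norms. When $\chi$ is the unit ball of the norm that measures the distances and $\ln m=o(n)$, uniform sampling attains the factor $3+o(1)$, and improving the constant for all norms is NP-hard (Theorem \ref{thm:ball}).

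The rules by which our algorithms cut space are adapted from Indyk's data structures for nearest neighbor search in $\ell_\infty$ \cite{In}, where both a doubly logarithmic factor and the factor $3$ appear. We extend them to unequal weights and, for the first rule, to arbitrary norms. Andoni, Croitoru and P\u{a}tra\c{s}cu \cite{ACP} showed that Indyk's trade-off is optimal for decision trees. Their result does not restrict algorithms for (P), which can inspect the feasible set and exploit its convexity. Our main contribution is the matching lower bound for general algorithms (Theorems \ref{thm:red} and \ref{thm:eth}). Its proof is a direct reduction from 3-SAT and does not use the PCP theorem.

Section 2 treats uniform sampling. Section 3 gives the algorithms for general feasible sets. Section 4 proves the lower bounds for $\Ppoly$, and Section 5 concludes.

As for notation, $\log$ is the logarithm to base $2$ and $\ln$ is the natural logarithm. We write $[m]=\{1,\ldots,m\}$ and assume $m\ge3$, repeating a site if necessary. The dual norm is $\|\cdot\|_*$. A \emph{norming vector} of $z\ne0$ is a vector $g$ with $\|g\|_*=1$ and $g^Tz=\|z\|$, that is, a subgradient of the norm at $z$.

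\section{Approximation algorithm based on uniform sampling}

In this section, $\chi=\{x:\|x\|\le1\}$ is the unit ball of the norm in (P). As in \cite{WXW}, we draw candidates from a distribution that ignores the sites.

\begin{center}
\fbox{\parbox{0.92\linewidth}{
{\bf Algorithm 1: Uniform sampling from the unit ball.}
\begin{enumerate}
\item Fix $\rho\in(0,1)$ and put $\alpha=(\rho/m)^{1/n}$.
\item Draw $\widetilde x$ uniformly from $\chi$. If $\|\widetilde x-x^i\|<\alpha$ for some $i\in[m]$, draw again.
\item Return $\widetilde x$.
\end{enumerate}}}
\end{center}

\begin{remark}
Given a membership oracle for $\chi$ and inner and outer radii, almost uniform points can be drawn in polynomial time \cite{DFK}. The sampling error affects only the probability of acceptance in Step 2.
\end{remark}

For the hardness part of the next theorem, we use a result of Bhaskara and Vijayaraghavan \cite{BV}: for fixed $2<p<\infty$, approximating $\|A\|_{\infty\to p}:=\max\{\|Ax\|_p:\|x\|_\infty\le1\}$ within any constant factor is NP-hard.

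\begin{thm}\label{thm:ball}
Let $\chi$ be the unit ball of the norm in {\rm (P)}.
\begin{enumerate}
\item[\rm(i)] Each draw of Algorithm 1 is accepted with probability at least $1-\rho$, and
\[
f(\widetilde x)\ge\frac{1-\frac1n\ln(m/\rho)}{3}\cdot v({\rm P}).
\]
\item[\rm(ii)] For every fixed $R<3$, attaining the factor $R$ is NP-hard, even when $m=O(n)$ and the norm has the form $\|x\|_\infty+\|Ax\|_4$ with a rational matrix $A$ in the input.
\end{enumerate}
\end{thm}

\begin{proof}
(i) A ball of radius $\alpha$ has volume $\alpha^n\,{\rm vol}(\chi)$, so a draw is rejected with probability at most $m\alpha^n=\rho$. For the accepted point, every $x\in\chi$ and every $i$,
\[
\|x-x^i\|\le\|\widetilde x-x^i\|+2\le\Big(1+\frac2\alpha\Big)\|\widetilde x-x^i\|\le\frac3\alpha\,\|\widetilde x-x^i\|.
\]
It remains to note that $\alpha\ge1-\frac1n\ln(m/\rho)$.

(ii) Choose $\delta\in(0,1/4)$ such that $1/\delta$ is an integer and
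\begin{equation}\label{delta}
(1-4\delta)/R>(1+\delta)(1/3+\delta).
\end{equation}
It suffices to distinguish $\|A\|_{\infty\to4}\le\delta$ from $\|A\|_{\infty\to4}\ge1/\delta$. Indeed, applying such a test to the matrices $2^jA$ approximates $\|A\|_{\infty\to4}$ within a constant factor. Let $e_1,\ldots,e_n$ be the standard basis. We may assume $\|Ae_j\|_4\le\delta$ for all $j$, since otherwise the first case is excluded. Put $\|x\|=\|x\|_\infty+\|Ax\|_4$. For $j\in[n]$ and $a\in\delta\mathbb Z\cap[-2,2]$, take the site $ae_j$ with weight $1/(1+|a|)$.

If $\|A\|_{\infty\to4}\ge1/\delta$, there is an $x$ with $\|x\|=1$, $\|x\|_\infty\le\delta$ and $\|Ax\|_4\ge1-\delta$. Then
\[
\|x-ae_j\|\ge(|a|-\delta)+(1-3\delta)
\]
for every site, and so $v({\rm P})\ge1-4\delta$.

If $\|A\|_{\infty\to4}\le\delta$, take any $x\in\chi$ and let $t=\|x\|_\infty=|x_j|\le1$. Choose a site $ae_j$ with $ax_j\ge0$ and $2t\le|a|\le2t+\delta$. Then $\|x-ae_j\|_\infty\le t+\delta$, whence
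\[
f(x)\le\frac{(1+\delta)(t+\delta)}{1+2t}\le(1+\delta)\Big(\frac13+\delta\Big).
\]
By (\ref{delta}), an algorithm with factor $R$ distinguishes the two cases.
\end{proof}

\begin{remark}
The proof of (i), like that in \cite{WXW}, compares $f(\widetilde x)$ with
\begin{equation}\label{U}
U:=\min_{i\in[m]}\ \max_{x\in\chi}\ \omega_i\|x-x^i\|.
\end{equation}
This cannot work for general $\chi$. For $\chi=[0,1]$, unit weights and $x^i=(2i-1)/(2m)$, we have $v({\rm P})=1/(2m)$ and $U\ge1/2$. Any convex relaxation that replaces each distance by a concave majorant on $\chi$ also has value at least $1/2$, as one sees at the midpoint.
\end{remark}

\section{Approximation algorithms based on cutting the feasible set}

We now allow any compact convex $\chi$. We assume that the norm and norming vectors can be evaluated, and that a \emph{single-site oracle with factor $\beta\ge1$} is available. Given a polyhedron $Q$ and an index $i$, the oracle either reports that $\chi\cap Q$ is empty or returns $y\in\chi\cap Q$ with
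\[
\|y-x^i\|\ge\frac1\beta\max_{x\in\chi\cap Q}\|x-x^i\|.
\]
For $\Ppoly$, linear programming provides this oracle with $\beta=1$, and a norming vector is found among $\pm a_1,\ldots,\pm a_d$.

The first lemma limits the range in which $v({\rm P})$ has to be sought.

\begin{lem}\label{lem:U}
The number $U$ in {\rm(\ref{U})} satisfies $U/(4m)\le v({\rm P})\le U$.
\end{lem}

\begin{proof}
The upper bound is clear. Let $\Delta>0$ be the diameter of $\chi$ and $D_i=\max_{x\in\chi}\|x-x^i\|$. Let $B_i$ be the open ball with center $x^i$ and radius $D_i/(4m)$. If $D_i>2\Delta$, every point of $\chi$ is at distance at least $D_i-\Delta>D_i/2$ from $x^i$, so $B_i$ misses $\chi$. Otherwise, $B_i$ meets any line in an open interval of length at most $\Delta/m$. The set $\chi$ contains a closed segment of length $\Delta$, which $m$ such intervals cannot cover. At an uncovered point, $f\ge U/(4m)$.
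\end{proof}

The second lemma is the splitting rule of \cite{In} in the form we need.

\begin{lem}\label{lem:split}
Let $L\ge1$ be an integer, $k=(\log m)^{1/L}$ and $r>0$. Let $z_i$ $(i\in I\subseteq[m])$ be real numbers with $\max_iz_i-\min_iz_i>4Lr$. Then one can find $t\in\R$ such that the sets
\[
I^-=\{i\in I:z_i<t+r\},\qquad I^+=\{i\in I:z_i>t-r\}
\]
are nonempty and $|I^-|^k+|I^+|^k\le|I|^k$.
\end{lem}

\begin{proof}
Let $\bar z$ be a median, that is, one of the $z_i$ with at most half of them strictly on either side. By symmetry, we may assume $\max_iz_i>\bar z+2Lr$. Let $p_l$ be the fraction of indices with $z_i>\bar z+2lr$. Then
\[
1/2\ge p_0\ge p_1\ge\cdots\ge p_L\ge1/m.
\]
If $p_{l+1}<p_l^k$ held for all $0\le l<L$, we would get $p_L<2^{-k^L}=1/m$. Hence $p_{l+1}\ge p_l^k$ for some $l<L$. Take $t=\bar z+(2l+1)r$. Then $|I^+|=p_l|I|>0$ and $0<|I^-|\le(1-p_{l+1})|I|$. Finally, $(1-p_{l+1})^k+p_l^k\le1-p_{l+1}+p_l^k\le1$.
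\end{proof}

The algorithm guesses the optimal value, which assigns a forbidden ball of radius $r_i$ to each site. It then cuts space until, in each piece, a dilate of one ball contains all the balls that still matter.

\begin{center}
\fbox{\parbox{0.92\linewidth}{
{\bf Algorithm 2: Reduction to single-site problems.}
\begin{enumerate}
\item Fix an integer $L\ge1$ and $\epsilon\in(0,1]$. For $i\in[m]$, let $y^i$ be the answer of the oracle on $(\R^n,i)$. Put $\widehat U=\min_i\omega_i\|y^i-x^i\|$.
\item For each $\theta=(1+\epsilon)^j\widehat U/(4m)$, $j=0,1,\ldots$, with $\theta\le\beta\widehat U$, set
$r_i=\theta/(\beta(4L+1)\omega_i)$ for $i\in[m]$ and run {\sc Search}$(\R^n,[m])$.
\item Return a recorded point $\widetilde x$ with the largest value of $f$.
\end{enumerate}
{\sc Search}$(Q,I)$:
\begin{enumerate}
\item[a.] Choose $i_0\in I$ with the largest radius, and put $r=r_{i_0}$.
\item[b.] If $\|x^i-x^{i_0}\|\le4Lr$ for all $i\in I$, call the oracle on $(Q,i_0)$, record the point it returns, if any, and end this call.
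\item[c.] Otherwise, choose $i_1\in I$ with $\|x^{i_1}-x^{i_0}\|>4Lr$ and a norming vector $g$ of $x^{i_1}-x^{i_0}$. Apply Lemma \ref{lem:split} to $z_i=g^Tx^i$. Run {\sc Search}$(Q\cap\{g^Tx\le t\},I^-)$ and {\sc Search}$(Q\cap\{g^Tx\ge t\},I^+)$.
\end{enumerate}}}
\end{center}

\begin{thm}\label{thm:upper}
For any norm, any compact convex $\chi$ and a single-site oracle with factor $\beta$, Algorithm 2 returns $\widetilde x\in\chi$ with
\[
f(\widetilde x)\ge\frac{v({\rm P})}{(1+\epsilon)(4L+1)\beta}.
\]
It makes $O\big(\epsilon^{-1}\log(m\beta)\,m^{k}\big)$ calls to {\sc Search} and to the oracle, where $k=(\log m)^{1/L}$. Each polyhedron $Q$ is defined by fewer than $m$ inequalities.
\end{thm}

\begin{proof}
Step 2 tries $O(\epsilon^{-1}\log(m\beta))$ values of $\theta$. By Lemma \ref{lem:split}, $I^-$ and $I^+$ are nonempty proper subsets of $I$, so the recursion has depth less than $m$. By the same lemma and induction, the binary recursion tree of {\sc Search}$(Q,I)$ has at most $|I|^k$ leaves. This gives the counts.

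We claim that every call {\sc Search}$(Q,I)$ satisfies
\begin{equation}\label{inv}
\|x-x^i\|\ge r_i\qquad\text{for all }x\in Q\text{ and }i\in[m]\setminus I.
\end{equation}
This is vacuous for the first call. In Step c, if $g^Tx\le t$ and $i\in I\setminus I^-$, then $\|x-x^i\|\ge z_i-g^Tx\ge r\ge r_i$. The other branch is symmetric, so (\ref{inv}) follows by induction.

Since $U/\beta\le\widehat U\le U$, Lemma \ref{lem:U} gives $\widehat U/(4m)\le v({\rm P})\le\beta\widehat U$. Hence Step 2 tries a value with $v({\rm P})/(1+\epsilon)\le\theta\le v({\rm P})$. Fix this value and an optimal solution $x^*$. The polyhedra at the leaves cover $\R^n$, so $x^*\in Q$ for some leaf $(Q,I)$. There the oracle returns $y\in\chi\cap Q$ with
\[
\|y-x^{i_0}\|\ge\frac{\|x^*-x^{i_0}\|}{\beta}\ge\frac{\theta}{\beta\omega_{i_0}}=(4L+1)r.
\]
For $i\in I$, the test in Step b yields $\|y-x^i\|\ge r\ge r_i$. For $i\notin I$, we have $\|y-x^i\|\ge r_i$ by (\ref{inv}). Thus $f(y)\ge\theta/(\beta(4L+1))$, as required.
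\end{proof}

\begin{cor}\label{cor:upper}
For every integer $k\ge2$, the factor $4\lceil\log\log m/\log k\rceil+2$ is attainable for $\Ppoly$ in deterministic time $m^kN^{O(1)}$. For every fixed integer $R\ge6$, the factor $R$ is attainable in deterministic time $m^{(\log m)^{9/R}}N^{O(1)}$.
\end{cor}

\begin{proof}
Use $\beta=1$ and $\epsilon=1/(4L+1)$, which gives the factor $4L+2$. For the first claim, take $L=\lceil\log\log m/\log k\rceil$. For the second, take $L=\lfloor(R-2)/4\rfloor\ge R/9$. Each cut has a normal $\pm a_j$ and a right-hand side of the form $g^Tx^i\pm(2l+1)r_{i_0}$, so all the linear programs have size $N^{O(1)}$.
\end{proof}

For polyhedral norms, cutting in all directions at once gives a better constant in quasi-polynomial time.

\begin{thm}\label{thm:three}
For every fixed $R>3$, the factor $R$ is attainable for $\Ppoly$ in deterministic time $N^{O(\log m)}$.
\end{thm}

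\begin{proof}
Fix radii $r_1,\ldots,r_m>0$. For $I\subseteq[m]$, we construct a family $\mathcal F(I)$ of polyhedra with two properties:
\begin{itemize}
\item each point $x$ of each member satisfies $\|x-x^i\|\ge r_i$ for all $i\in I$;
\item each $x$ with $\|x-x^i\|\ge3r_i$ for all $i\in I$ lies in some member.
\end{itemize}
Let $\mathcal F(\emptyset)=\{\R^n\}$. For $I\neq\emptyset$, let $r=r_{i_0}$ be the largest radius in $I$, and let $\bar z_j$ be a median of the numbers $a_j^Tx^i$, $i\in I$. Define
\[
H_j^\pm=\{x:\pm(a_j^Tx-\bar z_j)\ge r\},\qquad I_j^\pm=\{i\in I:\pm(a_j^Tx^i-\bar z_j)>0\}.
\]
Then $|I_j^\pm|\le|I|/2$, and the sites indexed by $I\setminus I_j^\pm$ are at distance at least $r$ from $H_j^\pm$. We put into $\mathcal F(I)$ all the sets $H_j^\pm\cap F$ with $F\in\mathcal F(I_j^\pm)$.

The points outside these halfspaces lie in $Z=\{x:|a_j^Tx-\bar z_j|\le r,\ j\in[d]\}$. If $|a_j^Tx^{i_0}-\bar z_j|<2r$ for all $j$, then by (\ref{polynorm}) every point of $Z$ is at distance less than $3r$ from $x^{i_0}$, and we add nothing. Otherwise, every point of $Z$ is at distance at least $r$ from $x^{i_0}$, and we add the sets $Z\cap F$ with $F\in\mathcal F(I\setminus\{i_0\})$. Both properties follow by induction.

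Let $T(s)$ be the largest number of calls in this recursion when $|I|\le s$. Then $T(0)=1$ and $T(s)\le1+2d\,T(\lfloor s/2\rfloor)+T(s-1)$. Hence $T(s)\le4dm\,T(\lfloor s/2\rfloor)$ for $1\le s\le m$, and $T(m)\le(4dm)^{\log m+1}$.

Choose a rational $\epsilon\in(0,1]$ with $3(1+\epsilon)\le R$. Let $\theta$ run through the values in Algorithm 2, with $\beta=1$, and put $r_i=\theta/(3\omega_i)$. For each $F\in\mathcal F([m])$, look for a point of $\chi\cap F$ by linear programming. Such a point has $f\ge\theta/3$, and one is found whenever $\theta\le v({\rm P})$. The best point found attains the factor $3(1+\epsilon)$.
\end{proof}

\section{Hardness of approximation}

Throughout this section, the norm is $\|\cdot\|_\infty$ and all weights equal $1$. We first check that the constant in Theorem \ref{thm:three} is the right one.

\begin{thm}\label{thm:np}
For every fixed $R<3$, attaining the factor $R$ for $\Ppoly$ is NP-hard.
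\end{thm}

\begin{proof}
Given nonempty sets $S_1,\ldots,S_m\subseteq[n]$, approximating the smallest set that meets all of them within any constant factor is NP-hard; this is the set cover problem \cite{BGLR}. For $\ell\in[n]$, let $\chi=\{x\in[0,1]^n:\sum_jx_j\le\ell\}$. Let $x^i_j=-1/2$ for $j\in S_i$ and $x^i_j=1/2$ otherwise. On $\chi$,
\[
\|x-x^i\|_\infty=\frac12+\max_{j\in S_i}x_j.
\]
If some set of size $\ell$ meets all the $S_i$, then $v({\rm P})=3/2$. An algorithm with factor $R$ then returns a point $x$ with $\max_{j\in S_i}x_j\ge\delta:=\frac3{2R}-\frac12>0$ for all $i$. The set $\{j:x_j\ge\delta\}$ meets all the $S_i$ and has size at most $\ell/\delta$. Trying every $\ell$ approximates set cover within $1/\delta$.
\end{proof}

By Theorem \ref{thm:three}, no polynomial-time reduction from 3-SAT can produce a constant gap above $3$, unless all of NP can be solved in quasi-polynomial time. The next reduction spends more time and produces an unbounded gap. Formulas are assumed to have no repeated clauses.

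\begin{thm}\label{thm:red}
There are absolute constants $b_0$ and $C_0$ with the following property. Let $b\ge b_0$ and $3\le q\le\sqrt b$ be integers, and let $\varphi$ be a 3-CNF formula with at most $qb$ variables. In deterministic time $2^{C_0b}$ one can construct an instance of $\Ppoly$ with the maximum norm, unit weights and $n\le m=2^{5b}$ such that
\begin{enumerate}
\item[\rm(i)] if $\varphi$ is satisfiable, then $v({\rm P})>\dfrac{\log b}{21\log q}$;
\item[\rm(ii)] if $\varphi$ is unsatisfiable, then $v({\rm P})\le3$.
\end{enumerate}
\end{thm}

The difficulty lies in (ii). A whole convex set must be covered by $2^{O(b)}$ small cubes, although there are $2^{qb}$ assignments. Our main coordinates are the nodes of a forest whose nodes are longer and longer fingerprints of an assignment. A feasible point puts a mass on each node, and its coordinate at a node is the total mass on the path from the root. A satisfying assignment fills many paths completely. For an unsatisfiable formula, few nodes can be heavy, but there are still too many possible sets of heavy nodes to provide a site for each. Their proper ancestors, however, have much shorter descriptions. Since the last heavy node on a path contributes at most $1$, it is enough to provide a site for each possible set of ancestors.

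The construction uses local marginals as in Sherali and Adams \cite{SA}, the disjunctive formulation of Balas \cite{Ba}, and fingerprints modulo primes as in Karp and Rabin \cite{KR}. Equality tests have been used to create gaps under ETH before, for the dominating set problem \cite{KLM}.

\begin{proof}[Proof of Theorem \ref{thm:red}]
We take $b_0$ large enough for all the estimates below.

\medskip\noindent\emph{Step 1: a cone of local solutions.}
Add dummy variables so that there are exactly $qb$, and split them into $q$ blocks of size $b$. Identify an assignment to one block with an integer in $\Sigma=\{0,\ldots,2^b-1\}$. For a set $T\subseteq[q]$ of three blocks, call $\alpha\in\Sigma^T$ \emph{admissible} if it satisfies every clause whose variables all lie in these blocks. Since $q\ge3$, every clause is tested by some $T$.

Let $\mathcal C$ be the cone of nonnegative vectors $\mu$ with coordinates $|\mu|$ (the \emph{mass}), $\mu_t(\sigma)$ for $t\in[q]$, $\sigma\in\Sigma$, and $\mu_T(\alpha)$ for $|T|=3$, $\alpha\in\Sigma^T$, subject to
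\begin{gather*}
\sum_{\sigma\in\Sigma}\mu_t(\sigma)=|\mu|\quad(t\in[q]),\qquad
\sum_{\alpha:\ \alpha_t=\sigma}\mu_T(\alpha)=\mu_t(\sigma)\quad(t\in T,\ \sigma\in\Sigma),\\
\mu_T(\alpha)=0\quad\text{if $\alpha$ is not admissible}.
\end{gather*}
We claim that, if $\varphi$ is unsatisfiable, then
\begin{equation}\label{collision}
|\mu|^2\le3\sum_{t=1}^q\ \sum_{\sigma\ne\sigma'}\mu_t(\sigma)\mu_t(\sigma')\qquad\text{for all }\mu\in\mathcal C,
\end{equation}
where the inner sum is over ordered pairs. By homogeneity, we may assume $|\mu|=1$. Suppose that every block $t$ has a value $\sigma_t$ with $\mu_t(\sigma_t)>2/3$. The union bound gives $\mu_T((\sigma_t)_{t\in T})>0$ for every $T$. Then $(\sigma_1,\ldots,\sigma_q)$ satisfies $\varphi$, a contradiction. So some block $t$ has $\max_\sigma\mu_t(\sigma)\le2/3$. Its inner sum equals $1-\sum_\sigma\mu_t(\sigma)^2\ge1/3$, which proves (\ref{collision}).

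\medskip\noindent\emph{Step 2: a forest of fingerprints.}
Let $w=\lceil\log b\rceil$. By the prime number theorem, there is a set $\Pi$ of $b$ primes in the interval $(2^w,2^{2w}]$. Put
\[
\Lambda=144q^2,\qquad \lambda_s=\Lambda^{s-1}\quad(s\ge1),
\]
and let $h$ be the largest integer with $3qw\lambda_h\le b$. Since $q\le\sqrt b$, we have $h\ge1$ and $\Lambda^h>b/(3qw)\ge b^{1/3}$. Since $q\ge3$, we have $\Lambda\le q^7$. Therefore
\begin{equation}\label{height}
h>\frac{\log b}{21\log q}.
\end{equation}
The nodes of the forest are the triples
\[
u=(\pi,s,a),\qquad \pi\in\Pi,\quad s\in[h],\quad a\in(\mathbb Z/\pi^{\lambda_s}\mathbb Z)^q.
\]
We call $s$ the \emph{level} of $u$ and $\kappa(u)=w\lambda_s$ its \emph{cost}. The nodes of level $1$ are the roots. For $s\ge2$, the parent of $u$ is $(\pi,s-1,a\bmod\pi^{\lambda_{s-1}})$. Let $V$ be the set of all nodes. We write $u'\preceq u$ if $u'$ is $u$ or an ancestor of $u$, and $\kappa(A)=\sum_{u\in A}\kappa(u)$ for $A\subseteq V$.

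Level $s$ has at most $b\,2^{2qw\lambda_s}\le2^{(2q+1)w\lambda_s}$ nodes, and $\lambda_s\ge s$. Hence
\begin{equation}\label{kraft}
\sum_{u\in V}2^{-3q\kappa(u)}\le\sum_{s=1}^h2^{-(q-1)w\lambda_s}\le\sum_{s\ge1}2^{-s}=1.
\end{equation}
As $3q\kappa(u)\le b$ for all $u$, this also shows $|V|\le2^b$.

\medskip\noindent\emph{Step 3: the polytope.}
A point $x$ consists of \emph{main} coordinates $\xi_u$ $(u\in V)$ and \emph{auxiliary} vectors $\mu$ and $\mu^u$ $(u\in V)$. The polytope $\chi$ is defined by
\begin{align}
&\mu\in\mathcal C,\quad|\mu|\le1,\quad\mu^u\in\mathcal C&&(u\in V),\label{c1}\\
&\mu^{(\pi,s,a)}_t(\sigma)=0&&\text{whenever }\sigma\not\equiv a_t\ ({\rm mod}\ \pi^{\lambda_s}),\label{c2}\\
&\sum_a\mu^{(\pi,s,a)}=\mu&&(\pi\in\Pi,\ s\in[h]),\label{c3}\\
&\xi_u=\sum_{u'\preceq u}|\mu^{u'}|&&(u\in V).\label{c4}
\end{align}
It contains the origin, and all its auxiliary coordinates lie in $[0,1]$. The number of coordinates is
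\[
n=|V|+(|V|+1)\Big(1+q2^b+\binom q32^{3b}\Big)\le2^{5b}.
\]
There are $2^{O(b)}$ constraints, with coefficients in $\{0,\pm1\}$, and they can be written down in time $2^{O(b)}$.

\medskip\noindent\emph{Step 4: the sites.}
Call $A\subseteq V$ \emph{cheap} if $\kappa(A)\le b/(3q)$. For each cheap $A$, let $z^A$ be the site whose auxiliary coordinates are $0$ and whose main coordinates are
\[
z^A_u=|\{u'\in A:u'\preceq u\}|\qquad(u\in V).
\]
By (\ref{kraft}), the number of cheap sets is at most
\[
\sum_{A\subseteq V}2^{\,b-3q\kappa(A)}=2^b\prod_{u\in V}\big(1+2^{-3q\kappa(u)}\big)\le e\,2^b.
\]
Subsets of cheap sets are cheap, so all cheap sets can be listed in time $2^{O(b)}$ by adding one node at a time. We repeat a site until $m=2^{5b}$.

\medskip\noindent\emph{Step 5: proof of {\rm(i)}.}
Let $(\sigma_1,\ldots,\sigma_q)$ satisfy $\varphi$, and let $\mu\in\mathcal C$ be the vector of mass $1$ concentrated on this assignment. Put $\mu^{(\pi,s,a)}=\mu$ if $a=(\sigma_1,\ldots,\sigma_q)\bmod\pi^{\lambda_s}$, and $\mu^{(\pi,s,a)}=0$ otherwise. With (\ref{c4}), this defines a point $x\in\chi$. For each $\pi\in\Pi$, the nodes of mass $1$ with first entry $\pi$ form a path from a root to a node $u_\pi$ of level $h$. Thus $\xi_{u_\pi}=h$.

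A cheap set $A$ has at most $b/(3q)<|\Pi|$ nodes, so some prime $\pi$ occurs in none of them. Then $z^A_{u_\pi}=0$ and $\|x-z^A\|_\infty\ge h$. Hence $v({\rm P})\ge h$, and (i) follows from (\ref{height}).

\medskip\noindent\emph{Step 6: a bound on the masses.}
From now on, $\varphi$ is unsatisfiable and $x$ is an arbitrary point of $\chi$. Write $y_u=|\mu^u|\in[0,1]$. We show that
\begin{equation}\label{energy}
\sum_{u\in V}\kappa(u)\,y_u^2\le6qb.
\end{equation}
Fix $\pi$, $s$, $t$ and $\sigma\ne\sigma'$. By (\ref{c2}), the sum $\sum_a\mu_t^{(\pi,s,a)}(\sigma)\,\mu_t^{(\pi,s,a)}(\sigma')$ vanishes unless $\pi^{\lambda_s}$ divides $\sigma-\sigma'$. By (\ref{c3}) and nonnegativity, it is always at most $\mu_t(\sigma)\mu_t(\sigma')$. Applying (\ref{collision}) to every $\mu^u$, we obtain
\begin{equation}\label{energy2}
\sum_{u\in V}\kappa(u)\,y_u^2\le3\sum_{t=1}^q\ \sum_{\sigma\ne\sigma'}\mu_t(\sigma)\mu_t(\sigma')\sum_{(\pi,s):\ \pi^{\lambda_s}\mid\,\sigma-\sigma'}w\lambda_s.
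\end{equation}
Let $o_\pi$ be the exponent of $\pi$ in the factorization of $|\sigma-\sigma'|$. The $\lambda_s$ grow by a factor of at least $2$, so $\sum_{s:\lambda_s\le o_\pi}\lambda_s\le2o_\pi$. Since $w\le\log\pi$, the innermost sum in (\ref{energy2}) is at most
\[
2\sum_{\pi\in\Pi}o_\pi\log\pi\le2\log|\sigma-\sigma'|\le2b.
\]
Together with $|\mu|\le1$, this proves (\ref{energy}).

\medskip\noindent\emph{Step 7: proof of {\rm(ii)}.}
Call a node $u$ \emph{marked} if, for some $l\ge1$, it has a descendant $u'$ exactly $l$ levels below it with $y_{u'}>2^{-l}$. Let $M$ be the set of marked nodes. The parent of a marked node is marked, because the same descendant works with $l+1$.

For a marked node $u$ and such a pair $(u',l)$,
\[
\kappa(u)=\Lambda^{-l}\kappa(u')\le(4/\Lambda)^l\,\kappa(u')\,y_{u'}^2.
\]
The pair $(u',l)$ determines $u$. Therefore (\ref{energy}) gives
\[
\kappa(M)\le\sum_{l\ge1}\Big(\frac4\Lambda\Big)^l\cdot6qb\le\frac{48qb}{\Lambda}=\frac b{3q}.
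\]
Thus every subset of $M$ is cheap.

For $u\in V$, put $\xi_u^-=\xi_u-y_u$. This is the main coordinate of the parent of $u$, or $0$ if $u$ is a root. Since $y_u\in[0,1]$, the difference $\lfloor\xi_u\rfloor-\lfloor\xi_u^-\rfloor$ is $0$ or $1$. Consider the cheap set
\[
A=\{u\in M:\lfloor\xi_u\rfloor-\lfloor\xi_u^-\rfloor=1\}.
\]
If $u$ is marked, so are all its ancestors, and telescoping gives $z^A_u=\lfloor\xi_u\rfloor$.

If $u$ is not marked, let $u_0$ be the first unmarked node on the path from the root to $u$. The nodes before $u_0$ on this path are marked, and those from $u_0$ on are not. Hence $z^A_u=\lfloor\xi^-_{u_0}\rfloor$. We have $y_{u_0}\le1$. Since $u_0$ is unmarked, the node $l$ levels below it on the path has mass at most $2^{-l}$. It follows that
\[
0\le\xi_u-z^A_u=\big(\xi^-_{u_0}-\lfloor\xi^-_{u_0}\rfloor\big)+\sum_{u_0\preceq u'\preceq u}y_{u'}\le1+\sum_{l\ge0}2^{-l}=3.
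\]
The auxiliary coordinates of $x-z^A$ lie in $[0,1]$. We conclude that
\begin{equation}\label{cover}
x-z^A\in[0,3]^n,
\end{equation}
and so $f(x)\le3$. As $x\in\chi$ was arbitrary, (ii) follows.

Finally, the degenerate case $\chi=\{0\}$ can be detected by linear programming, and by Step 5 it occurs only for unsatisfiable $\varphi$. In that case we replace $\chi$ by $[0,1]^n$, and (ii) still holds because $z^\emptyset=0$ is a site.
\end{proof}

Recall that ETH \cite{IP} asserts the existence of $\gamma>0$ such that no deterministic algorithm decides the satisfiability of 3-CNF formulas with $\nu$ variables in time $O(2^{\gamma\nu})$. We can now match both parts of Corollary \ref{cor:upper}.

\begin{thm}\label{thm:eth}
Assume ETH. There is a constant $c>0$ such that the following statements hold for deterministic algorithms for $\Ppoly$, even with the maximum norm, unit weights and $n\le m$.
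\begin{enumerate}
\item[\rm(i)] For every fixed integer $k\ge2$, no algorithm with running time $O(N^k)$ attains the factor $c\log\log m/\log k$ for all large $m$. In particular, no polynomial-time algorithm attains a factor $o(\log\log m)$.
\item[\rm(ii)] For every fixed integer $R\ge1$, no algorithm with running time $N^{O((\log N)^{c/R})}$ attains the factor $R$.
\end{enumerate}
\end{thm}

\begin{proof}
The instance in Theorem \ref{thm:red} has length $N\le2^{C_0b}$. If an algorithm attains a factor of at most $\log b/(63\log q)$ on it, then $\varphi$ is satisfiable exactly when the returned point has $f(\widetilde x)>3$. Let $\varphi$ have $\nu$ variables, with $\nu$ large.

(i) Take $q=\max\{3,\lceil2C_0k/\gamma\rceil\}$ and $b=\lceil\nu/q\rceil$. There is a constant $C_1\ge1$, depending only on $C_0$ and $\gamma$, such that $\log q\le C_1\log k$ for all $k\ge2$. Put $c=1/(126C_1)$. Since $\log\log m=\log(5b)\le2\log b$,
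\[
\frac{c\log\log m}{\log k}\le\frac{\log b}{63\log q}.
\]
An algorithm as in (i) would therefore decide $\varphi$ in time $O(2^{C_0kb})=O(2^{\gamma\nu/2})$, contrary to ETH.

(ii) Let $q(b)=\lfloor b^{1/(63R)}\rfloor$. Take the least $b$ with $b\,q(b)\ge\nu$, and put $q=q(b)$. Then $3\le q\le\sqrt b$ and $R\le\log b/(63\log q)$. By minimality, $\nu>(b-1)\,q(b-1)=\Omega(b^{1+1/(63R)})$. An algorithm as in (ii) would decide $\varphi$ in time $2^{O(b^{1+c/R})}$. Since $c<1/63$, this is $2^{o(\nu)}$, again contrary to ETH.
\end{proof}

\begin{remark}
The same proof applies to algorithms that only estimate $v({\rm P})$ and, under the randomized version of ETH, to randomized algorithms. Moreover, the exact single-site oracle for $\Ppoly$ runs in polynomial time. So, under ETH, no polynomial-time reduction to the single-site oracle that works for all norms can lose only a factor $o(\log\log m)$.
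\end{remark}

\begin{remark}
The lower bounds persist, with other constants, when the feasible set is the unit ball of a second norm, given as a projection of a polytope. Take $\chi'=\chi-\chi+[-1,1]^n$ and the sites $z^A-z^{A'}$, with $A$ and $A'$ cheap. The point in Step 5 belongs to $\chi'$, and $|A\cup A'|<|\Pi|$, so a satisfiable formula still gives a value of at least $h$. By (\ref{cover}), an unsatisfiable formula gives a value of at most $4$.
\end{remark}

\section{Conclusions}

We have studied how much is lost in passing from one site to $m$ sites in the weighted maximin dispersion problem. When the feasible set is the unit ball of the distance norm and $\ln m=o(n)$, sampling without any relaxation loses a factor $3+o(1)$, and a smaller constant for all norms is NP-hard. For an arbitrary norm and compact convex set, polynomially many single-site problems with added linear constraints suffice to lose only $O(\log\log m)$. Under ETH this order is optimal, already for the maximum norm over a polytope.

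The hard polytopes of Section 4 depend on the formula. It remains open whether a constant factor is attainable in polynomial time for all polyhedral norms when the feasible set is an $\ell_p$-ball, as in \cite{WXW}.

\begin{thebibliography}{99}

\bibitem{ACP}
Andoni, A., Croitoru, D., P\u{a}tra\c{s}cu, M.: Hardness of nearest neighbor under L-infinity. In: Proc. 49th IEEE FOCS, 424--433 (2008)

\bibitem{Ba}
Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. {\bf 89}, 3--44 (1998)

\bibitem{BGLR}
Bellare, M., Goldwasser, S., Lund, C., Russell, A.: Efficient probabilistically checkable proofs and applications to approximation. In: Proc. 25th ACM STOC, 294--304 (1993)

\bibitem{BV}
Bhaskara, A., Vijayaraghavan, A.: Approximating matrix $p$-norms. In: Proc. 22nd ACM-SIAM SODA, 497--511 (2011)

\bibitem{DW}
Dasarathy, B., White, L.J.: A maxmin location problem. Oper. Res. {\bf 28}, 1385--1401 (1980)

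\bibitem{DFK}
Dyer, M., Frieze, A., Kannan, R.: A random polynomial-time algorithm for approximating the volume of convex bodies. J. ACM {\bf 38}, 1--17 (1991)

\bibitem{HA13}
Haines, S., Loeppky, J., Tseng, P., Wang, X.: Convex relaxations of the weighted maxmin dispersion problem. SIAM J. Optim. {\bf 23}(4), 2264--2294 (2013)

\bibitem{IP}
Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. Syst. Sci. {\bf 62}, 367--375 (2001)

\bibitem{In}
Indyk, P.: On approximate nearest neighbors under $\ell_\infty$ norm. J. Comput. Syst. Sci. {\bf 63}, 627--638 (2001)

\bibitem{KR}
Karp, R.M., Rabin, M.O.: Efficient randomized pattern-matching algorithms. IBM J. Res. Dev. {\bf 31}, 249--260 (1987)

\bibitem{KLM}
Karthik C. S., Laekhanukit, B., Manurangsi, P.: On the parameterized complexity of approximating dominating set. J. ACM {\bf 66}(5), Article 33 (2019)

\bibitem{LXX}
Li, L., Xia, Y., Xu, Z.: Maximin dispersion over simple polyhedral domains: strong NP-completeness and exact algorithms. arXiv:2611.22578 (2026)

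\bibitem{MS}
Mangasarian, O.L., Shiau, T.-H.: A variable-complexity norm maximization problem. SIAM J. Algebraic Discrete Methods {\bf 7}, 455--461 (1986)

\bibitem{SA}
Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. {\bf 3}, 411--430 (1990)

\bibitem{WX16}
Wang, S., Xia, Y.: On the ball-constrained weighted maximin dispersion problem. SIAM J. Optim. {\bf 26}(3), 1565--1588 (2016)

\bibitem{WXW}
Wu, Z., Xia, Y., Wang, S.: Approximation of the weighted maximin dispersion problem over $\ell_p$-ball: SDP relaxation is misleading. arXiv:1606.06421 (2016)

\end{thebibliography}
\end{document}
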